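# A short proof of the Pontryagin maximum principle for Caputo fractional optimal control problems with terminal constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an optimal control problem on a fixed interval $[a,b]$, governed by a nonlinear Caputo equation of order $0<\alpha\le 1$. The controls are bounded and measurable, the data are continuously differentiable in the state, the Bolza cost contains a Riemann-Liouville integral of order $\beta$, and the endpoints satisfy $g(x(a),x(b))\in\mathrm C$ with $\mathrm C$ closed and convex. Bergounioux and Bourdin established a Pontryagin maximum principle for this problem, with transversality conditions when $g$ is submersive. We give a short and self-contained proof of their theorem. One weighted norm yields a first-order formula for the increments of the cost and of the constraint. Brouwer's theorem, applied in the space of multipliers, then yields the optimality conditions. The proof uses no variation vector, state-transition matrix, Gronwall lemma or variational principle. It also allows every $\beta>0$ and every nonempty control set in $\mathbb R^m$, and it needs no Lipschitz continuity in the control.

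**Key words.** Optimal control; Caputo derivative; Pontryagin maximum principle; terminal constraints; weighted norm; increment formula; Brouwer's fixed point theorem.

**AMS subject classifications.** 49K15; 26A33; 34A08.

## 1. Introduction

The Pontryagin Maximum Principle (PMP) [13] is the basic first-order necessary condition of optimal control. When the final state is free, it follows from changing the optimal control on one short interval. When the endpoints are constrained, such a needle-like variation is usually not admissible, and a further argument is needed.

For ordinary differential equations this argument has been simplified many times, see for instance [4, 8, 10]. The proofs in [4, 8] use finite packets of needles to reduce the question to a finite-dimensional multiplier rule. If the optimal control is only measurable, the reduced problem need not be smooth, and one is led to Brouwer's theorem [4, Remark 4].

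### 1.1. Earlier proofs in the fractional setting

A fractional equation brings a second difficulty. Already for ${}_{\rm c}\mathrm D^\alpha_{a+}[x]=u$, a needle of width $\rho$ moves the state by a quantity of order $\rho^\alpha$ in the uniform norm. For $\alpha<1$, the difference quotients of the state are therefore unbounded.

Kamocki [6] obtained a PMP for Riemann-Liouville systems with free final state under convexity assumptions. Lin and Yong [9] treated singular Volterra equations with general control sets and no terminal constraint. Yusubov and Mahmudov [16] derived first- and higher-order conditions for Caputo systems.

The theorem studied here, with mixed initial/final constraints, is due to Bergounioux and Bourdin [1, Theorem 3.12]. Their proof has three stages.

- They prove that the difference quotients converge to singular variation vectors, using pointwise kernel estimates and a fractional Gronwall lemma.
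- They apply Ekeland's variational principle to a penalized functional and prove that the variation vectors converge along the resulting controls.
- They introduce the adjoint vector through the state-transition matrices, Duhamel formulas and duality theorem of [3].

Moon [11] later considered singular Volterra equations with terminal and running state constraints, under global Lipschitz assumptions. That proof also combines Ekeland's principle, variational equations and a generalized Gronwall inequality.

### 1.2. Contributions of this paper

We prove [1, Theorem 3.12] in full without any of these three stages. The proof rests on two observations.

(i) *The state is Lipschitz continuous in the width of the needles for a suitable norm.* This is an $\mathrm L^1$-norm whose weight dominates the singularity of the adjoint vector at $t=b$. One inequality for the weight turns both the state equation and the adjoint equation into contractions. Fubini's theorem then gives the first-order increments of the cost and of the constraint. The state is never differentiated, and only the optimal process is linearized.

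(ii) *The multiplier can be obtained from a fixed point.* To each candidate multiplier $\mu$ we attach a perturbation that places needles where the maximization condition for $\mu$ fails. By optimality, the perturbed pair (cost, constraint) misses a certain convex target. The unit vector pointing to the target is a new candidate multiplier. A fixed point of this map satisfies the tested conditions up to an error that vanishes with the needles.

Brouwer's theorem thus takes the place of Ekeland's principle. The other tools are the contraction principle, Fubini's theorem, Lebesgue points and compactness in finite dimension. Nothing from [1] or [3] is assumed.

Several ingredients are borrowed. Renorming to obtain a contraction is Bielecki's method [2], which is common for fractional equations (see, e.g., [15]). Increment formulas go back to Rozonoer [14], and packets of needles to [13]. Halkin [5] used Brouwer's theorem to prove multiplier rules for data differentiable at a single point. The finite intersection argument is due to Dubovitskii and Milyutin (see [4]). Taking the sizes of a perturbation from the positive parts of the available gains imitates Nash [12]. The normalized projection residual, and the treatment of a nonsubmersive $g$, already appear in [1]. Our contribution is the way (i) and (ii) combine these ideas, which we have not seen elsewhere.

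### 1.3. Organization

Section 2 collects the facts needed from fractional calculus. Section 3 states three preparatory propositions, then states and proves the PMP. Section 4 contains an example and Section 5 concludes. The three propositions are proved in Appendix A.

## 2. Background on fractional calculus

Fix $a<b$ and $0<\alpha\le1$. Function spaces are over $[a,b]$, and so are integrals written without bounds. We denote by $|\cdot|$ the Euclidean norms and the induced matrix norms, and by $\|\cdot\|_\infty$ the essential supremum norm.

### 2.1. Fractional integrals

For $\nu>0$ and $y\in\mathrm L^1$, the left and right Riemann-Liouville integrals are the $\mathrm L^1$-functions
$$
\mathrm I^\nu_{a+}[y](t):=\int_a^t\frac{(t-\tau)^{\nu-1}}{\Gamma(\nu)}y(\tau)\,d\tau,\qquad
\mathrm I^\nu_{b-}[y](t):=\int_t^b\frac{(\tau-t)^{\nu-1}}{\Gamma(\nu)}y(\tau)\,d\tau .
$$
For $\nu=0$ both operators are the identity. We put
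$$
k_\nu(t):=\frac{(b-t)^{\nu-1}}{\Gamma(\nu)},\qquad t\in[a,b),\ \nu>0 .
$$
If $y\in\mathrm L^\infty$ and $\nu>0$, then $\mathrm I^\nu_{a+}[y]$ is the convolution of an integrable function with a bounded one. It is therefore continuous. It vanishes at $a$, and its value at $b$ is $\int k_\nu y$.

Euler's Beta integral and Fubini's theorem give the standard identities (see [7, Chapter 2])
$$
\mathrm I^\nu_{a+}\mathrm I^{\nu'}_{a+}=\mathrm I^{\nu+\nu'}_{a+},\qquad
\mathrm I^\nu_{b-}\mathrm I^{\nu'}_{b-}=\mathrm I^{\nu+\nu'}_{b-},\qquad
\mathrm I^\nu_{b-}[k_{\nu'}]=k_{\nu+\nu'},
\tag{2.1}
$$
$$
\int\langle h,\mathrm I^\alpha_{a+}[y]\rangle=\int\langle \mathrm I^\alpha_{b-}[h],y\rangle .
\tag{2.2}
$$
Identity (2.2) holds for $h\in\mathrm L^1$ and $y\in\mathrm L^\infty$, and also for nonnegative measurable scalar functions.

### 2.2. Fractional derivatives

We use the definitions of [1]. The space ${}_{\rm c}\mathcal{AC}^\alpha_{a+}$ consists of the continuous functions $x$ such that $\mathrm I^{1-\alpha}_{a+}[x-x(a)]$ is absolutely continuous. The space $\mathcal{AC}^\alpha_{b-}$ consists of the functions $p\in\mathrm L^1$ such that $\mathrm I^{1-\alpha}_{b-}[p]$ has an absolutely continuous representative, with which it is identified. The left Caputo derivative and the right Riemann-Liouville derivative are
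$$
{}_{\rm c}\mathrm D^\alpha_{a+}[x]:=\frac{d}{dt}\mathrm I^{1-\alpha}_{a+}[x-x(a)],\qquad
\mathrm D^\alpha_{b-}[p]:=-\frac{d}{dt}\mathrm I^{1-\alpha}_{b-}[p].
$$

**Lemma 2.1.** *Let $y\in\mathrm L^\infty$, $h\in\mathrm L^1$ and $x_a,q\in\mathbb R^n$.*

(i) *One has $x=x_a+\mathrm I^\alpha_{a+}[y]$ if and only if $x\in{}_{\rm c}\mathcal{AC}^\alpha_{a+}$, $x(a)=x_a$ and ${}_{\rm c}\mathrm D^\alpha_{a+}[x]=y$.*

(ii) *If $p=k_\alpha q+\mathrm I^\alpha_{b-}[h]$, then $\mathrm I^{1-\alpha}_{b-}[p](t)=q+\int_t^b h$. Hence $p\in\mathcal{AC}^\alpha_{b-}$ and $\mathrm D^\alpha_{b-}[p]=h$.*

*Proof.* For (ii) and for the direct implication in (i), apply the integral of order $1-\alpha$ and use (2.1). For the converse in (i), the function $\mathrm I^{1-\alpha}_{a+}[x-x_a]$ vanishes at $a$, so it equals $\mathrm I^1_{a+}[y]$. Apply $\mathrm I^\alpha_{a+}$ to this equality and differentiate. ∎

## 3. Main result and comments

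### 3.1. Framework and assumptions

Let $\beta>0$, let $\mathrm U\subset\mathbb R^m$ be nonempty, and let $\mathrm C\subset\mathbb R^j$ be nonempty, closed and convex. We assume that:

- $\varphi:\mathbb R^n\times\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\times\mathbb R^n\to\mathbb R^j$ are of class $\mathcal C^1$;
- $f:\mathbb R^n\times\mathbb R^m\times[a,b]\to\mathbb R^n$ and $F:\mathbb R^n\times\mathbb R^m\times[a,b]\to\mathbb R$ are continuous and have continuous derivatives $\partial_1f$, $\partial_1F$ in their first variable.

A *process* is a pair $(x,u)\in{}_{\rm c}\mathcal{AC}^\alpha_{a+}\times\mathrm L^\infty$ such that
$$
{}_{\rm c}\mathrm D^\alpha_{a+}[x](t)=f(x(t),u(t),t)\quad\text{and}\quad u(t)\in\mathrm U\qquad\text{for a.e. }t\in[a,b].
$$
The problem is
$$
\begin{cases}
\text{minimize } J(x,u):=\varphi(x(a),x(b))+\mathrm I^\beta_{a+}[F(x,u,\cdot)](b)\\[2pt]
\text{over all processes }(x,u)\text{ with } g(x(a),x(b))\in\mathrm C .
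\end{cases}
\tag{OCP}
$$
Its Hamiltonian is
$$
H(x,u,p,p^0,t):=\langle p,f(x,u,t)\rangle+p^0k_\beta(t)F(x,u,t),\qquad t\in[a,b).
$$
Finally we set $\gamma:=\min(\alpha,\beta)$ and $\omega:=k_\gamma$. Since $\gamma\le1$, there is a constant $M$ such that
$$
1+k_\alpha+k_\beta\le M\omega\quad\text{on }[a,b).
\tag{3.1}
$$

### 3.2. Perturbations of a process

Fix a process $(x^*,u^*)$ and a number $R\ge\|u^*\|_\infty$. A *perturbation* is a pair $\zeta=(\eta,u)\in\mathbb R^n\times\mathrm L^\infty$ with $u(t)\in\mathrm U$ and $|u(t)|\le R$ almost everywhere. We define
$$
d(\zeta,\zeta'):=|\eta-\eta'|+\int_{\{u\ne u'\}}\omega,\qquad
\zeta^*:=(0,u^*),\qquad \delta(\zeta):=d(\zeta,\zeta^*).
$$
From now on, $M$ denotes a constant that may change from line to line. It never depends on the perturbations, nor on the parameters $\mu$ and $\rho$ introduced below.

**Proposition 3.1 (State).** *There is $\delta_0>0$ with the following property. To each perturbation $\zeta=(\eta,u)$ with $\delta(\zeta)\le\delta_0$ one can associate a process $(x_\zeta,u)$ with $x_\zeta(a)=x^*(a)+\eta$, in such a way that*
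$$
\|x_\zeta-x^*\|_\infty\le M\delta(\zeta)^\alpha,
\tag{3.2}
$$
$$
|x_\zeta(b)-x_{\zeta'}(b)|+\int\omega\,|x_\zeta-x_{\zeta'}|\le M\,d(\zeta,\zeta').
\tag{3.3}
$$
*Moreover, the map*
$$
E(\zeta):=\big(J(x_\zeta,u),\,g(x_\zeta(a),x_\zeta(b))\big)\in\mathbb R^{1+j}
$$
*is continuous for the distance $d$.*

By (3.2), $x_{\zeta^*}=x^*$. We write $E^*=(J^*,g^*):=E(\zeta^*)$. For $\mu=(p^0,\Psi)\in\mathbb R\times\mathbb R^j$ we put
$$
q^a_\mu:=p^0\partial_1\varphi+\partial_1g^\top\Psi,\qquad
q^b_\mu:=p^0\partial_2\varphi+\partial_2g^\top\Psi,
$$
where the derivatives are evaluated at $(x^*(a),x^*(b))$.

**Proposition 3.2 (Adjoint vector).** *For every $\mu=(p^0,\Psi)$ there is a unique $p_\mu$ with $p_\mu/\omega\in\mathrm L^\infty$ such that*
$$
p_\mu=k_\alpha q^b_\mu+\mathrm I^\alpha_{b-}[h_\mu],\qquad\text{where } h_\mu:=\partial_1H(x^*,u^*,p_\mu,p^0,\cdot).
\tag{3.4}
$$
*It depends linearly on $\mu$.*

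We fix a representative of $u^*$, and representatives of the $p_\mu$ that are linear in $\mu$ at every $t\in[a,b)$. The following two quantities are then linear in $\mu$:
$$
\sigma_\mu:=q^a_\mu+q^b_\mu+\int h_\mu,
$$
$$
\Delta_\mu(t,v):=H(x^*(t),v,p_\mu(t),p^0,t)-H(x^*(t),u^*(t),p_\mu(t),p^0,t).
$$
They will measure the failure of the transversality condition at $a$ and of the maximization condition, respectively.

**Proposition 3.3 (Increment formula).** *As $\delta(\zeta)\to0$, with $\zeta=(\eta,u)$, one has*
$$
\langle\mu,E(\zeta)-E^*\rangle=\langle\sigma_\mu,\eta\rangle+\int\Delta_\mu(t,u(t))\,dt+o(\delta(\zeta)),
\tag{3.5}
$$
*uniformly for $|\mu|\le1$.*

These three propositions are proved in Appendix A.

### 3.3. The Pontryagin maximum principle

For $c\in\mathrm C$, let $\mathcal N_{\mathrm C}[c]:=\{z\mid\langle z,c'-c\rangle\le0\text{ for all }c'\in\mathrm C\}$ be the normal cone. The map $g$ is *submersive* at a point if its differential there is onto.

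**Theorem 3.4 (PMP).** *Under the assumptions of Section 3.1, let $(x^*,u^*)$ be an optimal solution to (OCP). Then there are $p\in\mathcal{AC}^\alpha_{b-}$ and $p^0\le0$, not both zero, with the following properties.*

(i) *For almost every $t$,*
$$
{}_{\rm c}\mathrm D^\alpha_{a+}[x^*](t)=\partial_3H(x^*(t),u^*(t),p(t),p^0,t),\qquad
\mathrm D^\alpha_{b-}[p](t)=\partial_1H(x^*(t),u^*(t),p(t),p^0,t).
$$

(ii) *For almost every $t$,*
$$
u^*(t)\in\operatorname*{arg\,max}_{v\in\mathrm U}H(x^*(t),v,p(t),p^0,t).
$$

(iii) *If $g$ is submersive at $(x^*(a),x^*(b))$, then $(p,p^0)$ can be chosen so that, in addition,*
$$
\mathrm I^{1-\alpha}_{b-}[p](a)=-p^0\partial_1\varphi-\partial_1g^\top\Psi,\qquad
\mathrm I^{1-\alpha}_{b-}[p](b)=p^0\partial_2\varphi+\partial_2g^\top\Psi
$$
*for some $\Psi$ with $-\Psi\in\mathcal N_{\mathrm C}[g(x^*(a),x^*(b))]$. The derivatives are evaluated at $(x^*(a),x^*(b))$.*

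*Proof.* If $g$ is not submersive at $(x^*(a),x^*(b))$, replace $g$ by the identity and $\mathrm C$ by $\{(x^*(a),x^*(b))\}$. The process $(x^*,u^*)$ remains optimal, and (i) and (ii) are unchanged. We may therefore assume that $g$ is submersive at this point.

Let $V$ be a countable dense subset of $\mathrm U$. Consider the integrable functions $\Delta_e(\cdot,v)$, where $v\in V$ and $e$ runs over the canonical basis of $\mathbb R^{1+j}$. Let $\mathcal L$ be the set of their common Lebesgue points in $(a,b)$. It has full measure. By linearity, for every $(s,v)\in\mathcal L\times V$,
$$
\sup_{|\mu|\le1}\int_s^{s+\rho}|\Delta_\mu(t,v)-\Delta_\mu(s,v)|\,dt=o(\rho)\qquad(\rho\to0^+).
\tag{3.6}
$$

Fix $(s_1,v_1),\dots,(s_N,v_N)\in\mathcal L\times V$. In Steps 1 to 3 we find a unit vector $\mu=(p^0,\Psi)$ such that
$$
p^0\le0,\qquad-\Psi\in\mathcal N_{\mathrm C}[g^*],\qquad\sigma_\mu=0,\qquad\Delta_\mu(s_i,v_i)\le0\quad(1\le i\le N).
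\tag{3.7}
$$
We use Section 3.2 with $R:=\max(\|u^*\|_\infty,|v_1|,\dots,|v_N|)$. Note that $p_\mu$, $\sigma_\mu$ and $\Delta_\mu$ do not depend on $R$.

*Step 1: from a multiplier to a perturbation.* Let $B$ be the closed unit ball of $\mathbb R^{1+j}$. For $\mu\in B$ put
$$
\theta_i(\mu):=\min\big(1,\max(0,\Delta_\mu(s_i,v_i))\big),\qquad
W(\mu):=|\sigma_\mu|^2+\sum_{i=1}^N\theta_i(\mu)\,\Delta_\mu(s_i,v_i).
$$
The function $W$ is continuous and nonnegative. It vanishes exactly when the last two conditions in (3.7) hold.

For small $\rho>0$, the intervals $[s_i+(i-1)\rho,\,s_i+i\rho)$ are pairwise disjoint, even if some of the $s_i$ coincide. They lie in a fixed compact subset of $[a,b)$, on which $\omega$ is bounded. Define the perturbation $\zeta_\rho(\mu):=(\rho\sigma_\mu,u)$ by
$$
u(t):=\begin{cases}
v_i&\text{if } 0\le t-s_i-(i-1)\rho<\rho\,\theta_i(\mu),\quad 1\le i\le N,\\
u^*(t)&\text{otherwise.}
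\end{cases}
$$
Then $\mu\mapsto\zeta_\rho(\mu)$ is continuous for $d$, and $\delta(\zeta_\rho(\mu))\le M\rho$. By Proposition 3.1, the map $E_\rho:=E\circ\zeta_\rho$ is well defined and continuous on $B$ for small $\rho$, and $E_\rho\to E^*$ uniformly as $\rho\to0$. The $i$-th needle has length $\rho\theta_i(\mu)$ and lies in $[s_i,s_i+N\rho]$. Hence (3.5) and (3.6) give
$$
\langle\mu,E_\rho(\mu)-E^*\rangle=\rho\,W(\mu)+o(\rho),\qquad\text{uniformly for }\mu\in B.
\tag{3.8}
$$

*Step 2: from a perturbation to a multiplier.* Consider the closed convex set
$$
K_\rho:=(-\infty,J^*-\rho^2]\times\mathrm C .
$$
By optimality, $E_\rho(\mu)\notin K_\rho$ for every $\mu\in B$. Let $\kappa_\rho(\mu)$ be the Euclidean projection of $E_\rho(\mu)$ onto $K_\rho$. Then
$$
\mu\longmapsto\frac{\kappa_\rho(\mu)-E_\rho(\mu)}{|\kappa_\rho(\mu)-E_\rho(\mu)|}
$$
is a continuous map from $B$ into $B$. By Brouwer's theorem it has a fixed point $\mu_\rho$, which is a unit vector.

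The fixed point equation gives $\langle\mu_\rho,E_\rho(\mu_\rho)-\kappa_\rho(\mu_\rho)\rangle<0$. The variational characterization of the projection gives $\langle\mu_\rho,\kappa_\rho(\mu_\rho)-\kappa\rangle\le0$ for all $\kappa\in K_\rho$. Adding the two inequalities,
$$
\langle\mu_\rho,E_\rho(\mu_\rho)-\kappa\rangle\le0\qquad\text{for all }\kappa\in K_\rho .
\tag{3.9}
$$

*Step 3: letting $\rho\to0$.* Along some sequence $\rho\to0$, the vectors $\mu_\rho$ converge to a unit vector $\mu=(p^0,\Psi)$. Taking $\kappa=(J^*-\rho^2,g^*)$ in (3.9) and using (3.8), we get
$$
\rho\,W(\mu_\rho)+o(\rho)\le\rho^2 .
$$
Hence $W(\mu)=0$.

Now let $\tau>0$ and $c\in\mathrm C$. The point $\kappa=(J^*-\tau,c)$ belongs to $K_\rho$ for small $\rho$, so (3.9) gives in the limit
$$
p^0\tau+\langle-\Psi,c-g^*\rangle\le0 .
$$
The choice $c=g^*$ gives $p^0\le0$, and letting $\tau\to0$ gives $-\Psi\in\mathcal N_{\mathrm C}[g^*]$. This proves (3.7).

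*Step 4: conclusion.* For $(s,v)\in\mathcal L\times V$, consider the unit vectors $\mu$ that satisfy the first three conditions in (3.7) and $\Delta_\mu(s,v)\le0$. They form a closed subset of the unit sphere. We have shown that any finitely many of these subsets intersect. By compactness, all of them have a common point $\mu=(p^0,\Psi)$. Put $p:=p_\mu$.

The first equation in (i) is the state equation. By (3.4) and Lemma 2.1(ii), we have $p\in\mathcal{AC}^\alpha_{b-}$ and $\mathrm D^\alpha_{b-}[p]=h_\mu$, which is the second equation. The same lemma and $\sigma_\mu=0$ give
$$
\mathrm I^{1-\alpha}_{b-}[p](b)=q^b_\mu,\qquad
\mathrm I^{1-\alpha}_{b-}[p](a)=q^b_\mu+\int h_\mu=-q^a_\mu ,
$$
which is (iii). For $s\in\mathcal L$, the inequality $\Delta_\mu(s,v)\le0$ extends from $v\in V$ to $v\in\mathrm U$ by continuity. This gives (ii).

Finally, suppose that $(p,p^0)=0$. Then (iii) gives $\partial_1g^\top\Psi=\partial_2g^\top\Psi=0$. Since $g$ is submersive, $\Psi=0$, which contradicts $|\mu|=1$. ∎

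*Remark* 3.5. In [1, Theorem 3.12] it is also assumed that $\beta\ge\alpha$, that $\mathrm U$ is closed, and that $f$ and $F$ are locally Lipschitz continuous in $(x,u)$. Theorem 3.4 has the same conclusions without these assumptions. Removing the first two was proposed in [1, Section 5.2]. Control sets that need not be closed are also considered in [9, 11], under different hypotheses.

*Remark* 3.6. Optimality is used only in Step 2, against processes whose states converge uniformly to $x^*$. Theorem 3.4 therefore holds for local minimizers with respect to the uniform norm of the state.

## 4. An example

The following example shows that the range $\beta<\alpha$ occurs naturally. On $[0,T]$, with $n=m=1$ and $\mathrm U=\mathbb R$, consider the problem
$$
\text{minimize }\tfrac12\mathrm I^\beta_{0+}[u^2](T)\quad\text{subject to}\quad{}_{\rm c}\mathrm D^\alpha_{0+}[x]=u,\quad x(0)=0,\quad x(T)=1 .
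$$
Let $(x^*,u^*)$ be optimal. Here $H=pu+\frac12p^0k_\beta u^2$, and (3.4) gives $p=qk_\alpha$ for some $q\in\mathbb R$. If $p^0=0$, the maximization condition forces $p=0$, which is excluded. We may thus take $p^0=-1$, and then $u^*=qk_\alpha/k_\beta$. The constraint $x^*(T)=1$ implies $q\ne0$.

If $\beta>\alpha$, this function is unbounded, so there is no optimal control in $\mathrm L^\infty$. If $\beta\le\alpha$, the constraint gives
$$
u^*(t)=\frac{(2\alpha-\beta)\Gamma(\alpha)}{T^{2\alpha-\beta}}\,(T-t)^{\alpha-\beta}.
$$
This control is optimal. Indeed, every admissible control satisfies the Cauchy-Schwarz inequality
$$
1=\Big(\int k_\alpha u\Big)^2\le\int k_\beta u^2\cdot\int \frac{k_\alpha^2}{k_\beta},
$$
and equality holds for $u^*$.

## 5. Conclusion

For Problem (OCP), the PMP does not require a pointwise description of the response of the state to a needle. The integral estimate (3.3) and the rough bound (3.2) suffice. Once the increment formula is known, the construction of the multiplier makes no further use of fractional calculus. We have not treated running state constraints, free final time or orders $\alpha>1$, and we have not revisited the existence theorem of [1].

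## Appendix A. Proofs of Section 3.2

Consider the compact set
$$
Q:=\{(x,v,t)\in\mathbb R^n\times\mathbb R^m\times[a,b]\mid|x-x^*(t)|\le1,\ |v|\le R\},
$$
and let $L>0$ bound $|f|$, $|F|$, $|\partial_1f|$ and $|\partial_1F|$ on $Q$. By the mean value inequality, for $(x,v,t),(x',v',t)\in Q$,
$$
|f(x,v,t)-f(x',v',t)|\le L|x-x'|+2L\,\mathbf 1_{\{v\ne v'\}} .
\tag{A.1}
$$
The same inequality holds for $F$.

### A.1. The weight

Define on $[a,b)$
$$
w:=\sum_{i\ge0}(2L)^ik_{\gamma+i\alpha}.
$$
The Mittag-Leffler series $\sum_i\lambda^i/\Gamma(\gamma+i\alpha)$ converges for every $\lambda\ge0$, by Stirling's formula. Taking $\lambda=2L(b-a)^\alpha$ shows that
$$
\omega\le w\le M\omega .
\tag{A.2}
$$
By (2.1) and monotone convergence, $2L\,\mathrm I^\alpha_{b-}[w]=w-\omega$. Hence
$$
L\,\mathrm I^\alpha_{b-}[w]\le\tfrac12w .
\tag{A.3}
$$
Let $Y$ be the Banach space of measurable functions $y:[a,b]\to\mathbb R^n$ with $\|y\|_w:=\int w|y|<\infty$. By (3.1) and (A.2), $\mathrm L^\infty\subset Y\subset\mathrm L^1$. By (2.2) and (A.3),
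$$
L\,\|\mathrm I^\alpha_{a+}[y]\|_w\le L\int\mathrm I^\alpha_{b-}[w]\,|y|\le\tfrac12\|y\|_w .
\tag{A.4}
$$

### A.2. Proof of Proposition 3.1

Let $\Pi$ be the projection of $\mathbb R^n$ onto its closed unit ball. It is $1$-Lipschitz. For a perturbation $\zeta=(\eta,u)$ and $y\in Y$, put
$$
T_\zeta y:=f\big(x^*+\Pi(\eta+\mathrm I^\alpha_{a+}[y]),u,\cdot\big)-f(x^*,u^*,\cdot).
$$
We have $|T_\zeta y|\le2L$, so $T_\zeta$ maps $Y$ into $Y$. By (A.1), (A.2) and (A.4),
$$
\|T_\zeta y-T_{\zeta'}y'\|_w\le\tfrac12\|y-y'\|_w+M\,d(\zeta,\zeta').
$$
Thus $T_\zeta$ is a contraction, and its unique fixed point $y_\zeta$ satisfies
$$
\|y_\zeta\|_\infty\le2L,\qquad\|y_\zeta-y_{\zeta'}\|_w\le M\,d(\zeta,\zeta'),\qquad y_{\zeta^*}=0 .
\tag{A.5}
$$
Define $x_\zeta:=x^*+\eta+\mathrm I^\alpha_{a+}[y_\zeta]$. The bound on the integral in (3.3) follows from (A.2), (A.4) and (A.5). The bound at $t=b$ follows from (A.5), since $|\mathrm I^\alpha_{a+}[y](b)|\le\int k_\alpha|y|\le M\|y\|_w$ for $y\in\mathrm L^\infty$.

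Let $0<\delta:=\delta(\zeta)\le1$. In the integral defining $\mathrm I^\alpha_{a+}[y_\zeta](t)$, separate the parts where $t-\tau\le\delta$ and $t-\tau>\delta$. Since $\alpha\le1$, (A.5) gives
$$
|\mathrm I^\alpha_{a+}[y_\zeta](t)|\le\frac{2L\,\delta^\alpha}{\Gamma(\alpha+1)}+\frac{\delta^{\alpha-1}}{\Gamma(\alpha)}\int|y_\zeta|\le M\delta^\alpha .
$$
As $|\eta|\le\delta\le\delta^\alpha$, this proves (3.2). The case $\delta=0$ follows from $y_{\zeta^*}=0$.

Choose $\delta_0\in(0,1]$ so small that (3.2) implies $\|x_\zeta-x^*\|_\infty\le1$ whenever $\delta(\zeta)\le\delta_0$. For such $\zeta$ the projection $\Pi$ has no effect, and
$$
y_\zeta=f(x_\zeta,u,\cdot)-f(x^*,u^*,\cdot).
\tag{A.6}
$$
By Lemma 2.1(i), $(x_\zeta,u)$ is a process with $x_\zeta(a)=x^*(a)+\eta$.

Finally, (A.1) for $F$, (3.1) and (3.3) give
$$
\int k_\beta\,|F(x_\zeta,u,\cdot)-F(x_{\zeta'},u',\cdot)|\le M\,d(\zeta,\zeta').
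$$
Together with (3.3) and the continuity of $\varphi$ and $g$, this shows that $E$ is continuous. ∎

### A.3. Proof of Proposition 3.2

Let $X\subset\mathrm L^1$ be the Banach space of functions $p$ with $p/w\in\mathrm L^\infty$, normed by $\|p/w\|_\infty$. By (A.2), $p\in X$ if and only if $p/\omega\in\mathrm L^\infty$. Equation (3.4) reads
$$
p-Sp=k_\alpha q^b_\mu+p^0\,\mathrm I^\alpha_{b-}\big[k_\beta\,\partial_1F(x^*,u^*,\cdot)\big],
\qquad Sp:=\mathrm I^\alpha_{b-}\big[\partial_1f(x^*,u^*,\cdot)^\top p\big].
$$
The right-hand side is linear in $\mu$, and it belongs to $X$ by (3.1), (A.2) and (A.3). By (A.3), the operator $S$ has norm at most $\frac12$ on $X$. Hence $\mathrm{Id}-S$ is invertible, and the proposition follows. ∎

### A.4. Proof of Proposition 3.3

All estimates below are uniform for $|\mu|\le1$. Write $\delta:=\delta(\zeta)\le\delta_0$, $x:=x_\zeta$, $y:=y_\zeta$ and
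$$
z:=x-x^*=\eta+\mathrm I^\alpha_{a+}[y].
$$
We abbreviate the function $H(x,u,p_\mu,p^0,\cdot)$ to $H[x,u]$, and similarly for other arguments and for $\partial_1H$.

By (3.3), $|z(a)|+|z(b)|\le M\delta$. Since $\varphi$ and $g$ are differentiable,
$$
\langle\mu,E(\zeta)-E^*\rangle=\langle q^a_\mu,\eta\rangle+\langle q^b_\mu,z(b)\rangle+p^0\int k_\beta\big(F(x,u,\cdot)-F(x^*,u^*,\cdot)\big)+o(\delta).
$$
On the other hand, (3.4) and (2.2) give
$$
\int\langle p_\mu,y\rangle=\langle q^b_\mu,z(b)-\eta\rangle+\int\langle h_\mu,z-\eta\rangle .
$$
Eliminating $\langle q^b_\mu,z(b)\rangle$ between these two equalities and using (A.6), we obtain
$$
\langle\mu,E(\zeta)-E^*\rangle=\langle\sigma_\mu,\eta\rangle+\int\big(H[x,u]-H[x^*,u^*]-\langle h_\mu,z\rangle\big)+o(\delta).
$$
The integrand equals $\Delta_\mu(t,u(t))+r(t)$, where
$$
r:=H[x,u]-H[x^*,u]-\langle h_\mu,z\rangle=\int_0^1\big\langle\partial_1H[x^*+\tau z,u]-\partial_1H[x^*,u^*],\,z\big\rangle\,d\tau .
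$$
It remains to show that $\int|r|=o(\delta)$.

By Proposition 3.2 and (3.1), $|p_\mu|+|p^0|k_\beta\le M\omega$ almost everywhere. Let $\varepsilon(\cdot)$ be a nondecreasing modulus of continuity of $(\partial_1f,\partial_1F)$ on the compact set $Q$. Then, almost everywhere,
$$
|r|\le M\,\varepsilon(\|z\|_\infty)\,\omega|z|\quad\text{on }\{u=u^*\},\qquad
|r|\le M\|z\|_\infty\,\omega\quad\text{on }\{u\ne u^*\}.
$$
We have $\int\omega|z|\le M\delta$ by (3.3), and $\int_{\{u\ne u^*\}}\omega\le\delta$ by definition of $\delta$. Therefore
$$
\int|r|\le M\big(\varepsilon(\|z\|_\infty)+\|z\|_\infty\big)\,\delta ,
$$
which is $o(\delta)$ by (3.2). ∎
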